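# A short proof of the iteration bound for an interior-point algorithm based on a trigonometric kernel function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the $O(n^{2/3}\log(n/\varepsilon))$ iteration bound of Li and Zhang (2015) for a large-update primal–dual interior-point method for linear optimization. The setting is the usual one: a centered feasible start, a constant update parameter and a threshold $1\le\tau=O(n)$. The proof treats each inner iteration as an inexact gradient step on the barrier function. For an explicit step size, or for exact line search, it needs only a two-sided estimate of the second derivative of the kernel function. A short additional check covers the customary default step size.

**Keywords:** Linear optimization; Kernel function; Interior-point algorithm; Large-update; Gradient descent

## 1. Introduction

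Interior-point methods (IPMs) have been central to linear optimization (LO) since the work of Karmarkar [7]. With the logarithmic barrier, the classical bound for large-update IPMs is $O(n\log(n/\varepsilon))$ iterations. Better bounds come from barriers built on other kernel functions $\psi$.

Peng et al. [10] reached $O(\sqrt n\log n\log(n/\varepsilon))$ with self-regular kernel functions, and gave a shorter analysis of a special case in [9]. Bai et al. [1] simplified the theory to the scheme that is now standard. El Ghami et al. [4] obtained $O(n^{3/4}\log(n/\varepsilon))$ for a trigonometric kernel function. Li and Zhang [8] introduced the kernel function studied here and obtained $O(n^{2/3}\log(n/\varepsilon))$. Other trigonometric kernel functions give better bounds; see, e.g., [2].

The simplest earlier route to such bounds that we know is the scheme of [1]. It starts from several differential inequalities involving $\psi'$, $\psi''$ and $\psi'''$. One of them, exponential convexity, is used to majorize the barrier along the search direction. A chain of lemmas then minimizes the majorant approximately. The step size and the effect of a barrier update are estimated through the inverse functions of $-\psi'/2$ and $\psi$.

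Our proof rests on a different observation. After a step of size $\alpha$, the new scaled iterate is the geometric mean of two vectors whose arithmetic mean is the gradient step $v-\frac\alpha2\nabla\Psi(v)$. The two means differ only to second order, so Taylor's formula gives the decrease of the barrier $\Psi$ directly. With an explicit step size, the proof uses no exponential convexity, no third derivative, no inverse function and no lemma from the literature. It also avoids two inequalities of [8, Lemma 4.2] that fail for large arguments (Remark 3).

Several ingredients are borrowed. Our estimate of $\psi''$ is an instance of the first self-regularity condition of [10], and the final count of iterations follows [1,10]. Working in the space of scaled vectors, and comparing the sum and the difference of the scaled directions, are familiar from target-following and full-step methods [3,6,11]. Choosing a gradient step from a bound on the curvature in terms of the gradient norm is the idea of generalized smoothness [12,13].

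Section 2 fixes the notation and Section 3 states the algorithm. Section 4 estimates the kernel function. Section 5 proves the complexity result, Theorem 5.3.

## 2. Preliminaries

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and consider the pair

$$(P)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

Products, quotients and roots of vectors are componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. As in [8], the algorithm starts from $x=s=e$, which is assumed feasible together with some $y$. This is the usual normalization obtained by self-dual embedding [11].

For a strictly feasible $(x,y,s)$ and $\mu>0$, put

$$v=\sqrt{xs/\mu},\qquad v_{\min}=\min_i v_i,\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad g=\nabla\Psi(v),\qquad\sigma=\|g\|,$$

where $\psi$ is the kernel function (4) below. The search direction is the unique solution of

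$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu vg. \tag{1}$$

The scaled directions $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ satisfy $d_x^Td_s=\Delta x^T\Delta s/\mu=0$. Together with (1), this gives

$$d_x+d_s=-g,\qquad \|d_x\|^2+\|d_s\|^2=\|d_x-d_s\|^2=\sigma^2. \tag{2}$$

A step of size $\alpha$ preserves the equality constraints. The new iterates and, if these are positive, the new scaled vector are

$$x_+=\frac xv(v+\alpha d_x),\qquad s_+=\frac sv(v+\alpha d_s),\qquad v_+=\sqrt{(v+\alpha d_x)(v+\alpha d_s)}. \tag{3}$$

## 3. The generic primal–dual interior-point algorithm

Fig. 1 gives the method of [8]. The vector $v$ is always computed from the current $x$, $s$ and $\mu$.

```
Algorithm 1
Input: threshold τ, update parameter θ ∈ (0,1), accuracy ε > 0.
x := e;  s := e;  μ := 1;
while nμ > ε do                        (outer iteration)
    μ := (1 − θ)μ;
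    while Ψ(v) > τ do                  (inner iteration)
        solve (1) and choose a step size α;
        (x, y, s) := (x, y, s) + α(Δx, Δy, Δs);
    end
end
```

**Fig. 1.** The primal–dual algorithm.

**Remark 1.** Complexity is measured by the total number of inner iterations. The large-update method has a constant $\theta$ and $\tau=O(n)$. As is customary we take $\tau\ge1$. Smaller thresholds are treated in Remark 4.

**Remark 2.** The generic algorithm leaves the step size open. Our account of [8] relies on its Sections 1–4, and we make no comparison of numerical constants. We cover an explicit step size, exact line search, the default step size of [1], and every smaller step size of the same order as the default.

## 4. The kernel function and its properties

The kernel function of Li and Zhang is

$$\psi(t)=\frac{(t-1)^2}{2t}+\frac{(t-1)^2}{2}+\frac18\tan^2h(t),\qquad h(t)=\frac{\pi(1-t)}{4t+2},\qquad t>0. \tag{4}$$

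We abbreviate

$$u=\frac\pi2-h(t)=\frac{3\pi t}{4t+2},\qquad T=\tan h(t)=\cot u,$$

$$R=-\frac{dT}{dt}=\frac{6\pi(1+T^2)}{(4t+2)^2}=\frac{2}{3\pi t^2}\Big(\frac u{\sin u}\Big)^2 .$$

Differentiation gives

$$\psi'(t)=t-\frac12-\frac1{2t^2}-\frac{RT}4, \tag{5}$$

$$\psi''(t)=1+\frac1{t^3}+\frac{RT}{2t+1}+\frac{R^2}4(1+2\cos^2u). \tag{6}$$

In particular $\psi(1)=\psi'(1)=0$. Apart from this normalization, the following lemma is the only information on $\psi$ that enters Theorem 5.3.

**Lemma 4.1.** *We have*

$$\frac12\le\psi''(t)\le3\quad(t\ge1),\qquad\qquad 1+\frac1{90t^4}\le\psi''(t)\le\frac3{t^4}\quad(0<t\le1).$$

**Proof.** If $t\ge1$, then $-1<T\le0$ and $0<R\le\pi/3$. The last two terms of (6) therefore lie in $[-\pi/9,0]$ and $[0,\pi^2/12]$, respectively.

If $t\le1$, then $0<u\le\pi/2$, so $0\le\cot u\le1/u$ and $1\le u/\sin u\le\pi/2$. Hence

$$0\le\frac T{2t+1}\le\frac2{3\pi t}\le tR\le\frac\pi{6t}. \tag{7}$$

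The last two terms of (6) now lie in $[0,\,1/(9t^3)]$ and $[1/(9\pi^2t^4),\,\pi^2/(48t^4)]$, respectively. Since $9\pi^2<90$, the bounds follow. □

Three consequences follow by integration.

**Lemma 4.2.** *For all $v>0$ and $t>0$:*

(i) $\frac14\|v-e\|^2\le\Psi(v)\le\sigma^2$;

(ii) $t^{-3}\le1+270|\psi'(t)|$;

(iii) *if $\Psi(v)\le\tau$ and $0<\theta<1$, then*

$$\Psi\Big(\frac v{\sqrt{1-\theta}}\Big)\le\Psi_0:=\frac{9(\tau+\theta^2n)}{1-\theta}.$$

**Proof.** (i) Since $\psi''\ge1/2$, Taylor's formula gives $\psi(t)\ge(t-1)^2/4$ and

$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\tfrac14(1-t)^2\ge\psi(t)-\psi'(t)^2.$$

Sum both inequalities over the coordinates of $v$.

(ii) This is trivial for $t\ge1$. For $t<1$, Lemma 4.1 gives $-\psi'(t)=\int_t^1\psi''\ge(t^{-3}-1)/270$.

(iii) Let $\beta=1/\sqrt{1-\theta}$. If $\beta t\le1$, then $\psi(\beta t)\le\psi(t)$, because $\psi$ decreases on $(0,1]$. Otherwise $\psi(\beta t)\le\frac32(\beta t-1)^2$ by Lemma 4.1. Thus $\Psi(\beta v)\le\tau+\frac32\|\beta v-e\|^2$. By (i) and $0\le1-1/\beta\le\theta$,

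$$\|\beta v-e\|^2\le\beta^2\big(2\sqrt\tau+\theta\sqrt n\big)^2\le5\beta^2(\tau+\theta^2n),$$

which proves the claim. □

**Remark 3.** As $t\to\infty$ we have $T\to-1$ and $t^2R\to3\pi/4$. Then (6) gives $t^3(\psi''(t)-1)\to1-3\pi/8<0$, so $\psi''$ tends to $1$ from below. The inequalities $\psi''>1$ and $\psi'''<0$ in [8, Lemma 4.2(i), (iv)] therefore do not hold for all $t>0$. The iteration bound remains true, as we now show.

## 5. Analysis of the algorithm

### 5.1. Decrease of the barrier function

Call a step size $\alpha>0$ *safe* if

$$\alpha\sigma\le\tfrac12v_{\min}\qquad\text{and}\qquad\alpha\psi''(t)\le\tfrac32\quad\text{for all }t\ge v_{\min}-\alpha\sigma. \tag{8}$$

Any positive step size smaller than a safe one is also safe.

**Lemma 5.1.** *If $\alpha$ is safe, then $x_+,s_+>0$ and $\Psi(v_+)\le\Psi(v)-\alpha\sigma^2/13$.*

**Proof.** Put $r=v_{\min}-\alpha\sigma$, so that $r>0$ and $r\ge\alpha\sigma$. By (2), all entries of $v+\alpha d_x$ and $v+\alpha d_s$ are at least $r$. Hence $x_+,s_+>0$ by (3). The geometric mean $v_+$ and the arithmetic mean $w=v-\frac\alpha2g$ of these two vectors also have entries at least $r$. Since $w^2-v_+^2=\frac14\alpha^2(d_x-d_s)^2$, (2) yields

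$$\|w-v_+\|=\left\|\frac{\alpha^2(d_x-d_s)^2}{4(w+v_+)}\right\|\le\frac{\alpha^2\sigma^2}{8r}\le\frac{\alpha\sigma}8.$$

So $v_+-v$ equals $-\frac\alpha2g$ up to an error of norm at most $\alpha\sigma/8$. Consequently

$$g^T(v_+-v)\le-\tfrac38\alpha\sigma^2,\qquad\|v_+-v\|\le\tfrac58\alpha\sigma.$$

On the segment from $v$ to $v_+$ all entries are at least $r$, so $\nabla^2\Psi\preceq\frac3{2\alpha}I$ there by (8). Taylor's formula gives

$$\Psi(v_+)-\Psi(v)\le\Big(-\frac38+\frac34\cdot\frac{25}{64}\Big)\alpha\sigma^2=-\frac{21}{256}\alpha\sigma^2\le-\frac{\alpha\sigma^2}{13}.\qquad\square$$

**Lemma 5.2.** *If $\sigma\ge1$, then $\alpha_0:=10^{-5}\sigma^{-4/3}$ is safe.*

**Proof.** Lemma 4.2(ii) gives $v_{\min}^{-3}\le271\sigma$, so $v_{\min}\ge\sigma^{-1/3}/7$. Hence $\alpha_0\sigma\le v_{\min}/2$. For $t\ge v_{\min}/2$, Lemma 4.1 gives $\psi''(t)\le3\cdot14^4\sigma^{4/3}<3/(2\alpha_0)$. □

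### 5.2. Iteration bound

**Theorem 5.3.** *Let $\tau\ge1$, $0<\theta<1$, $0<\varepsilon<n$ and $\gamma>0$. Suppose that every inner iteration of Algorithm 1 uses a safe step size $\alpha\ge\gamma\sigma^{-4/3}$. The choice $\alpha=\alpha_0$ qualifies, with $\gamma=10^{-5}$. Then all iterates are strictly feasible, and the algorithm stops after at most*

$$\frac{20}\gamma\left(\frac{9(\tau+\theta^2n)}{1-\theta}\right)^{2/3}\left\lceil\frac1\theta\log\frac n\varepsilon\right\rceil \tag{9}$$

*inner iterations, with $x^Ts\le(1+2\sqrt{\tau/n})^2\varepsilon$. In particular, for constant $\gamma$ and $\theta$, $\tau=O(n)$ and $\varepsilon\le n/2$, the number of iterations is*

$$O\Big(n^{2/3}\log\frac n\varepsilon\Big).$$

**Proof.** At the start of an inner iteration, $\sigma^2\ge\Psi(v)>\tau\ge1$ by Lemma 4.2(i). In particular $\alpha_0$ is safe, by Lemma 5.2. Lemma 5.1 shows that strict feasibility is preserved and that

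$$\Psi(v)-\Psi(v_+)\ge\frac\gamma{13}\sigma^{2/3}\ge\frac\gamma{13}\Psi(v)^{1/3}. \tag{10}$$

By concavity of $z\mapsto z^{2/3}$,

$$\Psi(v)^{2/3}-\Psi(v_+)^{2/3}\ge\frac23\Psi(v)^{-1/3}\big(\Psi(v)-\Psi(v_+)\big)\ge\frac\gamma{20}.$$

Before each update of $\mu$ we have $\Psi(v)\le\tau$, so after it $\Psi(v)\le\Psi_0$ by Lemma 4.2(iii). Since $\Psi\ge0$, each outer iteration contains at most $20\Psi_0^{2/3}/\gamma$ inner iterations. Since $(1-\theta)^k\le\exp(-k\theta)$, there are at most $\lceil\theta^{-1}\log(n/\varepsilon)\rceil$ outer iterations. This proves (9).

On termination $n\mu\le\varepsilon$, and Lemma 4.2(i) gives $x^Ts=\mu\|v\|^2\le\mu(\sqrt n+2\sqrt\tau)^2$. □

The step size enters this proof only through positivity and (10). Hence (9), with $\gamma=10^{-5}$, holds for every rule that keeps $x,s>0$ and decreases $\Psi$ at least as much as $\alpha_0$ does. Exact line search is such a rule.

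For $1\le\tau=O(1)$ and $\theta=\Theta(1/\sqrt n)$ bounded away from $1$, formula (9) also gives the small-update bound $O(\sqrt n\log(n/\varepsilon))$.

**Remark 4.** If $0<\tau<1$, replace $\sigma$ by $\max\{1,\sigma\}$ in the definition of $\alpha_0$. The same replacement in the proof of Lemma 5.2 shows that this step size is safe. By Lemmas 5.1 and 4.2(i), each step then decreases $\Psi$ by at least $10^{-5}\min\{\Psi,\Psi^{1/3}\}/13$. The decrease is geometric once $\Psi\le1$, so each outer iteration needs only $O(1+\log(1/\tau))$ additional steps.

### 5.3. The default step size

The proof of the iteration bound is complete. It remains to show that it also applies to the default step size of [1], which is

$$\tilde\alpha=\frac1{\psi''(\rho)},\qquad\text{where }\rho\in(0,1)\text{ solves }\psi'(\rho)=-2\sigma.$$

In [1] this point is written $\rho(2\delta)$, with $\delta=\sigma/2$. It exists and is unique because $\psi'$ increases from $-\infty$ to $0$ on $(0,1]$. Here we do use two of the traditional kernel conditions, but only on $(0,1]$, where they can be read off from (5)–(7).

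**Proposition 5.4.** *If $\sigma\ge1$, then $\tilde\alpha$ is safe and $\tilde\alpha\ge\alpha_0$. Hence Theorem 5.3 applies to $\alpha=\tilde\alpha$ with $\gamma=10^{-5}$, and to every rule with $\gamma\sigma^{-4/3}\le\alpha\le\tilde\alpha$ for a fixed $\gamma>0$.*

**Proof.** Lemma 4.2(ii) gives $\rho^{-3}\le541\sigma\le9^3\sigma$. Thus $\psi''(\rho)\le3\cdot9^4\sigma^{4/3}$, and $\tilde\alpha\ge\alpha_0$.

For $t\le1$, (7) gives $T=\frac{T}{2t+1}+\frac{2tT}{2t+1}\le tR+\frac{2tT}{2t+1}$. By (5) and (6),

$$-\psi'(t)\le\frac1{t^2}+\frac{RT}4\le t\Big(\frac1{t^3}+\frac{R^2}4+\frac{RT}{2(2t+1)}\Big)\le t\psi''(t).$$

At $t=\rho$ this says $\tilde\alpha\sigma\le\rho/2$.

On $(0,1]$ the functions $T$, $R$ and $\cos u$ are nonnegative and decreasing. By (6), $\psi''$ is decreasing and at least $2$ there. Let $t_0=\min\{1,v_{\min}\}$. Since $\psi'(t_0)\ge-\sigma$, we have $t_0>\rho$ and

$$\sigma\le\psi'(t_0)-\psi'(\rho)\le(t_0-\rho)\psi''(\rho).$$

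Hence $v_{\min}-\tilde\alpha\sigma\ge\rho$. In particular $\tilde\alpha\sigma\le\rho/2\le v_{\min}/2$, which is the first condition in (8). The second holds because $\psi''(t)\le\max\{\psi''(\rho),3\}\le\frac32\psi''(\rho)$ for all $t\ge\rho$. □
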